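# THE UNIFORM CLT FOR MARTINGALE DIFFERENCE ARRAYS ON NETS OF THE LARGEST POSSIBLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study function-indexed martingale difference arrays whose conditional variances satisfy a Lipschitz condition with respect to a pseudometric. Contrary to a theorem of Bae, Jun and Levental [2], this condition does not yield the uniform CLT, even for VC classes. We determine how large a net can be if it is to yield the uniform CLT on that net. Suppose that the covering numbers are bounded by a function $N$ with finite Dudley integral, the summands oscillate by at most $a_n\to0$, and the finite dimensional distributions have a Gaussian limit. Then the uniform CLT holds for all such classes and arrays, on all nets of at most $p_n$ points, if and only if $a_nR(p_n)\to0$. Here $R$ is obtained by iterating a truncated entropy integral of $N$. If $a_nR(p_n)\to\theta<\infty$, the largest possible excess over the Gaussian supremum is exactly $\theta$. For $N(u)=Au^{-D}$ with $D>2$ we find $R(p)\sim\log\log p/\log\frac{D}{D-2}$, and for $D=2$ we find $R(p)\sim\log^*p$. An application to data of finite precision is given.

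## 1. Introduction

This paper concerns the uniform central limit theorem for a function-indexed martingale difference array, when the regularity assumed in the index is a bound on the conditional variances of increments.

For independent summands there are two classical methods: bracketing, as in Ossiander [8], and uniform entropy, as in Pollard [10] and Ziegler [16]. The first extends to martingales if one controls conditional moments of oscillations over whole cells; see Levental [5] and Nishiyama [7]. The second rests on symmetrization. Its martingale version leads to the sequential covering numbers of Rakhlin, Sridharan and Tewari [11], which are large even for half-lines.

Bae, Jun and Levental [2], following Bae and Choi [1], combined uniform entropy with the Lipschitz condition (1) below. They control the process on a finite net by restricted chaining, and then compare the whole class with the net. The second step, Claim 1 in the proof of their Proposition 1, bounds a sum by the square root of the sum of squares. It cannot be repaired: Example 1 below satisfies the hypotheses of their Theorem 2 and violates its conclusion. The first step leaves a question which seems not to have been asked. *How large may the net be?*

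For $p$ points and summands of size $a$, chaining with Freedman's inequality [4] requires $a\log p\to0$. Bennett-type maximal inequalities gain a factor $\log\log p$; see Wellner [15]. High-dimensional martingale CLTs, such as those of Su and Sun [12], have error terms involving powers of $\log p$.

At the other extreme, no restriction on $p$ is needed if $\int_0^1\sqrt{N(u)}\,du<\infty$. See Pisier [9], and Talagrand [13] for the optimality of such increment conditions. The closest work known to us is that of Blanchard, Cohen and Kontorovich [3]. They find the best covering number condition for the uniform law of large numbers for i.i.d. $\{0,1\}$-valued processes, and their extremal example is built on a tree, as ours is. These results decide whether infinite classes are admissible. They do not give the admissible finite sizes when the answer is negative.

We find those sizes for every covering number bound with finite Dudley integral, together with the exact constant at the critical size. For a VC class and $a=n^{-1/2}$, the condition $\log p=o(\sqrt n)$ is improved to $\log\log p=o(\sqrt n)$.

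Let $(\mathcal F,d)$ be a pseudometric space. For each $n$, let $\mathcal E_{n0}\subseteq\dots\subseteq\mathcal E_{n,j(n)}$ be $\sigma$-fields, and write $E_{n,j-1}$ and $P_{n,j-1}$ for conditioning on $\mathcal E_{n,j-1}$. An *array* is a family $\{V_{nj}(f):j\le j(n),\ f\in\mathcal F\}$ whose rows are square integrable martingale differences for each $f$.

The covering number $N(u,\mathcal F,d)$ is the least number of sets of diameter at most $u$ that cover $\mathcal F$. An *entropy bound* is an unbounded nonincreasing function $N:(0,\infty)\to[1,\infty)$ such that $N(1)=1$ and
$$\int_0^1\sqrt{\log N(u)}\,du<\infty .$$
For a probability measure $Q$, let $d_Q$ be the $L_2(Q)$ distance. A class of $[0,1]$-valued functions has *uniformly integrable entropy* if $\int_0^1\sup_Q\sqrt{\log N(u,\mathcal F,d_Q)}\,du<\infty$.

Our proof truncates the links of a chain, as in Ossiander [8] and Mendelson and Zinn [6]. The new ingredient is a sharp bound on the number of summands that can be large along a single branch of the chain.

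## 2. The main results

Put
$$S_n(f)=\sum_{j\le j(n)}V_{nj}(f),\qquad \sigma_n^2(f,g)=\sum_{j\le j(n)}E_{n,j-1}[V_{nj}(f)-V_{nj}(g)]^2 .$$
The Lipschitz condition of [2] is that, for some constant $L$,
$$P^*\{\sigma_n^2(f,g)>Ld^2(f,g)\text{ for some }f,g\in\mathcal F\}\to0. \tag{1}$$
For finite $\mathcal G\subseteq\mathcal F$, the largest oscillation of a summand is
$$A_n(\mathcal G)=\max_{j\le j(n)}\ \max_{f,g\in\mathcal G}|V_{nj}(f)-V_{nj}(g)|.$$

Given an entropy bound $N$, define
$$J(x)=\int_0^1\sqrt{N(u)\wedge x}\,du,\qquad 1\le x\le\infty .$$
With the convention $\sup\emptyset=1$, let
$$x_0=1,\qquad x_r=\max\Big(2x_{r-1},\ \sup\{x\ge1: rJ(x)^2\le x_{r-1}\}\Big),$$
and put
$$R(p)=\min\{r:x_r\ge p\}.$$
Roughly, $x_r$ is the number of indices needed to make $r$ summands extreme at one random index. We begin with the maximal inequality.

**Theorem 1.** *Let $N$ be an entropy bound with $N(\cdot,\mathcal F,d)\le N$, and let $L,\epsilon>0$. There are $M$ and $a_0>0$, depending only on $N,L,\epsilon$, with the following property. Every finite $\mathcal G\subseteq\mathcal F$ has a map $\pi:\mathcal G\to\mathcal G$ with at most $M$ values such that, for every array, every $n$ and $0<a\le a_0$,*
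$$P\Big\{\max_{f\in\mathcal G}|S_n(f)-S_n(\pi f)|>(1+\epsilon)aR(|\mathcal G|)+\epsilon,\ \ A_n(\mathcal G)\le a,\ \ \sigma_n^2\le Ld^2\text{ on }\mathcal G\times\mathcal G\Big\}\le\epsilon .$$

Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$ with the supremum norm, and let $\Rightarrow$ denote weak convergence in the sense of [14]. By *nets* we mean nonrandom finite sets $\mathcal F_n\subseteq\mathcal F$, together with maps $\phi_n:\mathcal F\to\mathcal F_n$ such that $\sup_f d(f,\phi_nf)\to0$.

Under (1), a Gaussian finite dimensional limit $Z$ of $S_n$ satisfies $E(Z(f)-Z(g))^2\le Ld^2(f,g)$. By Dudley's theorem we may, and do, take its paths to be uniformly continuous.

**Theorem 2.** *Let $N$ be an entropy bound with $N(\cdot,\mathcal F,d)\le N$. Assume (1), and assume that the finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$. Let $\mathcal F_n$ be nets with $|\mathcal F_n|\le p_n$, and suppose that $P\{A_n(\mathcal F_n)>a_n\}\to0$ for positive constants $a_n\to0$. Put $\theta=\limsup_n a_nR(p_n)$.*

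(i) *If $\theta=0$, then $S_n\circ\phi_n\Rightarrow Z$ in $B(\mathcal F)$.*

(ii) *If $\theta<\infty$, then for every real $y$,*
$$\limsup_n P\Big\{\max_{\mathcal F_n}S_n\ge y+\theta\Big\}\le P\Big\{\sup_{\mathcal F}Z\ge y\Big\}.$$

*Proof.* Stopping and Chebyshev's inequality give
$$P\{|S_n(f)-S_n(g)|>\epsilon,\ \sigma_n^2(f,g)\le v\}\le v/\epsilon^2. \tag{2}$$
Fix $\epsilon$, and apply Theorem 1 to $\mathcal F_n$.

(i) From each pair of fibres of $\pi$ containing points at distance at most $\delta$, select one such pair of points. Every increment of $S_n$ on $\mathcal F_n$ over a distance at most $\delta$ is within $4\max|S_n-S_n\circ\pi|$ of a selected increment. Hence
$$\limsup_nP\Big\{\max_{f,g\in\mathcal F_n,\ d(f,g)\le\delta}|S_n(f)-S_n(g)|>9\epsilon\Big\}\le\epsilon+\frac{M^2L\delta^2}{\epsilon^2}.$$
So $S_n\circ\phi_n$ is asymptotically equicontinuous. By (2), its finite dimensional distributions converge to those of $Z$. Now apply Theorems 1.5.4 and 1.5.7 of [14].

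(ii) Fix a finite $\delta$-dense set $\mathcal F^\delta\subseteq\mathcal F$. Apply (2) to each value of $\pi$ and a nearest point of $\mathcal F^\delta$. Outside an event of probability at most $\epsilon+ML\delta^2/\epsilon^2+o(1)$,
$$\max_{\mathcal F_n}S_n\le\max_{\mathcal F^\delta}S_n+(1+\epsilon)\theta+3\epsilon .$$
Let $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. $\square$

Both parts are optimal for every $N$, even among classes with uniformly integrable entropy.

**Theorem 3.** *Let $N$ be an entropy bound with $J(\infty)=\infty$. There are a countable class $\mathcal F$ of $[0,1]$-valued functions with uniformly integrable entropy, a probability measure $\mu$ with $N(\cdot,\mathcal F,d_\mu)\le N$, and an adapted sequence $(\xi_j)$ with the following property.*

*Whenever $a_n\to0$ and $a_nR(p_n)\to\theta\in(0,\infty)$, there are nets $\mathcal F_n$ with $|\mathcal F_n|\le p_n$ and integers $j(n)\le R(p_n)$ such that the array*
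$$V_{nj}(f)=a_n\{f(\xi_j)-E_{j-1}f(\xi_j)\}$$
*satisfies (1) with $d=d_\mu$, has $A_n(\mathcal F_n)\le a_n$, and*
$$\sup_{f\in\mathcal F}ES_n(f)^2\to0,\qquad \max_{\mathcal F_n}S_n\to\theta\quad\text{almost surely}.$$

**Remark 1.** (1) If $J(\infty)<\infty$, then $R$ is bounded by Lemma 1, and $a_nR(p_n)\to0$ automatically. Otherwise $R$ takes every nonnegative integer value. If $a_nR(p_n)\not\to0$, we can therefore pass to a subsequence and decrease $p_n$ so that Theorem 3 applies. Thus $a_nR(p_n)\to0$ is necessary and sufficient for the conclusion of Theorem 2(i) to hold for all classes and arrays obeying the given bounds. We do not claim that it is necessary for each individual class.

(2) A Lindeberg condition on an envelope of the summands supplies some sequence $a_n\to0$. The number $j(n)$ of summands plays no role.

Let $\log^*p$ be the number of successive logarithms needed to bring $p$ to at most $1$.

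**Corollary 1.** *Let $A\ge1$. As $p\to\infty$, the function $R$ behaves as follows.*

| $N(u)$ for $0<u<1$ | $R(p)$ |
|---|---|
| $Au^{-D}$, $0<D<2$ | $O(1)$ |
| $Au^{-2}$ | $\log^*p+O(1)$ |
| $Au^{-D}$, $D>2$ | $(1+o(1))\dfrac{\log\log p}{\log(D/(D-2))}$ |
| $\exp(Au^{-\alpha})$, $0<\alpha<2$ | $(1+o(1))\dfrac{\alpha}{2-\alpha}\dfrac{\log p}{\log\log p}$ |

*Proof.* In the first case $J(\infty)<\infty$. In the others, Lemma 1 gives $rJ(x_r)^2=x_{r-1}$ for large $r$. Write $y_r=\log x_r\ge r\log2$.

If $D=2$, then $J(x)\asymp\log x$, so $y_r\asymp\sqrt{x_{r-1}/r}$. For large $r$ this gives $x_r\le\exp(x_{r-1})$ and $x_r^{1/4}\ge\exp(x_{r-1}^{1/4})$, which prove the claim.

If $D>2$, then $J(x)^2\asymp x^{1-2/D}$. Thus $(1-2/D)y_r=y_{r-1}-\log r+O(1)$, and $y_r/y_{r-1}\to D/(D-2)$.

In the last case $J(x)^2\asymp x(\log x)^{-2/\alpha}$, so
$$y_r-y_{r-1}=(2/\alpha)\log y_r-\log r+O(1).$$
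It follows that $y_r=O(r\log y_r)$, hence $\log y_r\sim\log r$, and hence $y_r\sim(2/\alpha-1)r\log r$. $\square$

## 3. Proof of the maximal inequality

Put $g_r=x_r/x_{r-1}$.

**Lemma 1.** *If $J(\infty)<\infty$, then $R$ is bounded. If $J(\infty)=\infty$, then all $x_r$ are finite, $rJ(x_r)^2=x_{r-1}$ for large $r$, and $g_r\to\infty$.*

*Proof.* We have $x_r\ge2^r$. In the first case $rJ(\infty)^2\le x_{r-1}$ eventually, and then $x_r=\infty$.

In the second case $J$ is continuous and unbounded, so all $x_r$ are finite. The entropy integral gives $u^2\log N(u)\to0$ as $u\to0$. Take $u=\eta/\sqrt{\log x}$, with $\eta>0$ arbitrary, in the bound $J(x)\le u\sqrt x+\sqrt{N(u)}$. This shows that $J(x)^2\log x=o(x)$. Therefore $rJ(2x_{r-1})^2\le x_{r-1}$ for large $r$, which gives the equality. Finally, $1/g_r=rJ(x_r)^2/x_r\to0$. $\square$

Fix $\mathcal G$ with $p=|\mathcal G|\ge2$, write $R=R(p)$, and drop the index $n$. By rescaling the summands and $\epsilon$, we may assume $L=1$. Set the summands equal to zero from the first time at which a partial sum defining $\sigma^2(f,g)$ exceeds $d^2(f,g)$ for some $f,g\in\mathcal G$. This operation is predictable and changes nothing on the event in Theorem 1. So we assume that $\sigma^2\le d^2$ on $\mathcal G\times\mathcal G$ almost surely.

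Let
$$N_k=N(2^{-k})\wedge p,\qquad H_k=1+\log N(2^{-k}),\qquad K=\min\{k:N_k=p\}.$$
Then $\sum_k2^{-k}\sqrt{H_k}<\infty$. For $0\le k\le K$, choose a $2^{-k}$-dense set $\mathcal G_k\subseteq\mathcal G$ of at most $N_k$ points, with $\mathcal G_K=\mathcal G$.

Regard the points of $\mathcal G_k$ as the nodes of level $k$ of a tree. The parent $v^-$ of such a node $v$ is a nearest point of $\mathcal G_{k-1}$. Let $\pi_kf$ be the ancestor of $f$ at level $k$, with $\pi_kf=f$ for $k\ge K$. Put
$$\Delta_j(v)=V_j(v)-V_j(v^-),\qquad \Delta_{jk}(f)=V_j(\pi_kf)-V_j(\pi_{k-1}f).$$
For a node $v$ of level $k$,
$$\sum_jE_{j-1}\Delta_j(v)^2\le4^{1-k}. \tag{3}$$

**Lemma 2.** *For $b>0$ let*
$$Y_k(b)=\max_f\Big|\sum_j\Delta_{jk}(f)1\{|\Delta_{jk}(f)|\le b\}\Big|.$$
*Then $EY_k(b)\le bH_k+4^{1-k}/b$.*

*Proof.* Fix a node $v$ of level $k$ and a sign, and put $X_j=\pm b^{-1}\Delta_j(v)1\{|\Delta_j(v)|\le b\}$. Since $E_{j-1}\Delta_j(v)=0$,
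$$E_{j-1}X_j\le b^{-2}E_{j-1}\big[\Delta_j(v)^21\{|\Delta_j(v)|>b\}\big].$$
As $e^x\le1+x+x^2$ for $|x|\le1$, we get $E_{j-1}e^{X_j}\le\exp(b^{-2}E_{j-1}\Delta_j(v)^2)$. By (3), $E\exp\sum_jX_j\le\exp(4^{1-k}/b^2)$. Sum over nodes and signs, and apply Jensen's inequality. $\square$

The next lemma is the counting device. Fix $q<K$. Suppose that at each time $j$ some nodes of levels $q<k\le K$ are *marked*, in an adapted way. Call $j$ a *hit* for $f$ if some $\pi_kf$ is marked at time $j$. The least such $k$ is the level of the hit.

**Lemma 3.** *Suppose that $\sum_jP_{j-1}\{v\text{ is marked at time }j\}\le\lambda_k$ almost surely for every node $v$ of level $k$. Let $1\le t_{q+1}\le\dots\le t_K$, and let $q\le\kappa_1\le\dots\le\kappa_{m-1}<\kappa_m=K$ be integers. Put $\Theta=\sum_{q<k\le K}t_k\lambda_k$. Then*
$$P\{\text{some }f\text{ has at least }m\text{ hits}\}\le e^\Theta\sum_{l=1}^m\frac{\sum_{q<k\le\kappa_l}N_k\lambda_k}{\prod_{i<l}t_{\kappa_i+1}}. \tag{4}$$

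*Proof.* Fix a node $v$ of level $k$, and let $I_j$ indicate that it is marked at time $j$. Let $y_j$ be the sum of $t_l$ over the levels $q<l\le k$ at which the ancestor of $v$, or $v$ itself, is marked at time $j$. Define
$$W(v)=\sum_jI_j\prod_{i\ne j}(1+y_i),\qquad z_j=\frac{1+y_j}{1+E_{j-1}y_j}.$$
We have $E_{j-1}z_j=1$ and $\prod_j(1+E_{j-1}y_j)\le e^\Theta$. Moreover,
$$E\Big[I_j\prod_{i\ne j}z_i\Big]=E\Big[(E_{j-1}I_j)\prod_{i<j}z_i\Big]=E\Big[(E_{j-1}I_j)\prod_iz_i\Big].$$
Summing over $j$ gives $EW(v)\le e^\Theta\lambda_k$.

Suppose that $f$ has $m$ hits, of levels $k_1\le\dots\le k_m$. Let $l$ be the least index with $k_l\le\kappa_l$, and put $v=\pi_{k_l}f$. This node is marked at the time of the $l$th hit. The preceding $l-1$ hits occur at other, distinct times, and their levels satisfy $\kappa_i<k_i\le k_l$. Hence $W(v)\ge\prod_{i<l}t_{\kappa_i+1}$. Markov's inequality, summed over $l$ and over the nodes with level in $(q,\kappa_l]$, proves (4). $\square$

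Define
$$\Gamma(q,b)=\max_{f\in\mathcal G}\#\Big\{j:\sum_{k>q}|\Delta_{jk}(f)|>b\Big\}.$$

**Proposition 1.** *Suppose that $J(\infty)=\infty$, $0<b\le1/2$, and $\omega:=4^{-q}/b\le1/2$.*

(i) *There is $C=C(N)$ such that, with probability at least $1-b$,*
$$\Gamma(q,b)\le C\{\omega/b+\log(1/b)+R\log(1/\omega)\}.$$

(ii) *For $\epsilon>0$ there are $C_\epsilon=C(N,\epsilon)$ and $b_0=b_0(N,\epsilon,\omega)>0$ such that, if $b\le b_0$, then with probability at least $1-b$,*
$$\Gamma(q,b)\le(1+\epsilon)R+C_\epsilon\,\omega/b .$$

*Proof.* We may assume $q<K$. Fix an integer $h\ge2$. Constants written $C_h$ depend only on $N$ and $h$.

*Step 1: blocks of levels.* For $1\le r\le R$, let $k(r)$ be the largest $k\le K$ with $N_k\le x_r$. Then $k(R)=K$, and $k(r)<K$ for $r<R$. By Lemma 1 there is $c=c(N)\ge1$ such that $rJ(x_r)^2\le cx_{r-1}$ for all $r\ge 1$. Comparing a sum with an integral gives
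$$\Big(\sum_{k\le k(r)}2^{-k}\sqrt{N_k}\Big)^2\le4J(x_r)^2\le4cx_{r-1}. \tag{5}$$
For $r<R$ we have $N(2^{-k(r)-1})>x_r$, so $J(x_r)\ge2^{-k(r)-1}\sqrt{x_r}$. Therefore
$$4^{k(r)+1}\ge rg_r/c\qquad(r<R). \tag{6}$$

Put $\kappa(r)=\max(k(r),q)$. List the distinct numbers among $q,\kappa(1),\dots,\kappa(R)$ as $q=q_0<q_1<\dots<q_I=K$. Define $i(r)$ by $\kappa(r)=q_{i(r)}$, and note that $i(r)\le r$. For $k$ in the block $B_i=(q_{i-1},q_i]$, let
$$w_k=\frac1{i^2}\Big(2^{q_{i-1}-k}+\frac{2^{-k}\sqrt{N_k}}{J_i}\Big),\qquad J_i=\sum_{l\in B_i}2^{-l}\sqrt{N_l}.$$
Then $\sum_kw_k<4$.

*Step 2: random marks.* Enlarge the filtration by independent uniform variables. At time $j$, mark each node $v$ of level $k>q$ with probability
$$1-\exp\{-4h\Delta_j(v)^2/(w_kb^2)\},$$
independently given the array. By (3), Lemma 3 applies with $\lambda_k=16h4^{-k}/(w_kb^2)$. Using the two terms of $w_k$ in turn, we obtain
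$$\sum_{k\in B_i}\lambda_k\le16hi^2b^{-2}4^{-q_{i-1}},\qquad \sum_{k\in B_i}N_k\lambda_k\le16hi^2b^{-2}J_i^2. \tag{7}$$

If $\sum_{k>q}|\Delta_{jk}(f)|>b$, the Cauchy–Schwarz inequality gives $\sum_k\Delta_{jk}(f)^2/w_k\ge b^2/4$. Given the array, $j$ is then a hit for $f$ with probability at least $1-e^{-h}$. Choose $f$ attaining $\Gamma(q,b)$, and apply Markov's inequality conditionally to the number of these times that are not hits. This gives
$$P\{\Gamma(q,b)\ge m/(1-2e^{-h})\}\le2P\{\text{some }f\text{ has at least }m\text{ hits}\}. \tag{8}$$

*Step 3: the estimate of (4).* For $k\in B_{i+1}$ set
$$t_k=4^{q_i-q+1}(1+i/6)^{-4}.$$
Since $(7/6)^4<2$ and $q_i-q\ge i$, these weights are nondecreasing, and $t_k\ge4\cdot2^{q_i-q}$ on $B_{i+1}$. By (7),
$$\Theta\le C_h4^{-q}b^{-2}=C_h\omega/b.$$

Take the list $\kappa_1,\dots,\kappa_m$ to consist of $m_0$ copies of $q$, followed by $\kappa(1),\dots,\kappa(R)$, with $\kappa(r)$ written twice whenever $r<R$ is a multiple of $h$. Thus
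$$m\le m_0+(1+1/h)R. \tag{9}$$
Entries equal to $q$ contribute nothing to (4). Consider any other entry, arising from $\kappa(r)$. By (5) and (7), its numerator is at most $C_hr^2b^{-2}x_{r-1}$.

For $s<R$ write $\tau_s=t_{\kappa(s)+1}$ and $\gamma_s=2^{\kappa(s)-q}$. The sequence $\gamma_s$ is nondecreasing, $\gamma_s\ge2^{i(s)}$, and $\tau_s\ge4\gamma_s$. The denominator of our entry is therefore at least
$$4^{m_0}\prod_{s<r}\tau_s\prod_{s<r,\ h\mid s}\tau_s\ \ge\ 4^{m_0}\prod_{s<r}\tau_s\prod_{s\le r-h}(4\gamma_s)^{1/h}. \tag{10}$$

By (6), $\tau_s\ge sg_s\omega b/\{c(1+i(s))^4\}$. Put $\Lambda_s=c\omega^{-2}(1+i(s))^4$. Since $x_{r-1}=\prod_{s<r}g_s$,
$$\frac{x_{r-1}}{\prod_{s<r}\tau_s}\le\frac{(\omega/b)^{r-1}}{(r-1)!}\prod_{s<r}\Lambda_s\le e^{\omega/b}\prod_{s<r}\Lambda_s. \tag{11}$$

The last product in (10), which comes from the repeated entries, offsets the factors $\Lambda_s$. Choose $\Lambda=C_h\omega^{-2}$ so that $c\omega^{-2}(1+i)^4\le\Lambda2^{i/(2h)}$ for all $i\ge0$, and let
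$$\nu=\#\{1\le s<R:\gamma_s<\Lambda^{2h}\}.$$
Then $\Lambda_s\gamma_s^{-1/h}\le\Lambda\gamma_s^{-1/(2h)}$, so
$$\prod_{s\le r-h}\Lambda_s\gamma_s^{-1/h}\le\Lambda^\nu.$$
There are fewer than $h$ remaining factors in (11), and each is at most $\Lambda r^4$. The entry therefore contributes at most
$$C_hb^{-2}4^{-m_0}e^{\omega/b}\Lambda^{\nu+h}\,r^{4h+2}4^{-r/h}$$
to the sum in (4). Each $r$ occurs at most twice. Summing over $r$, we find that the right side of (4) is at most
$$C_hb^{-2}4^{-m_0}e^{C_h\omega/b}\Lambda^{\nu+h}.$$

*Step 4: conclusion.* The last bound is at most $b/2$ for some integer
$$m_0\le C_h\{\omega/b+\log(1/b)+(\nu+1)\log(1/\omega)\}.$$
By (8) and (9), with probability at least $1-b$,
$$\Gamma(q,b)\le\frac{m_0+(1+1/h)R}{1-2e^{-h}}.$$
For (i), take $h=2$ and use $\nu+1\le R$.

For (ii), choose $h$ so that $(1+1/h)/(1-2e^{-h})\le1+\epsilon$. By (6), every $s$ counted by $\nu$ satisfies $sg_s\le4c\Lambda^{4h}/(\omega b)$. Since $g_s\to\infty$, we have $\nu=o(1/b)$ as $b\to0$ with $\omega$ fixed, uniformly in $\mathcal G$. Thus $m_0\le2C_h\omega/b$ for small $b$. $\square$

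*Proof of Theorem 1.* We take $\pi=\pi_{k_0}$ and $M=N(2^{-k_0})$, with $k_0$ large.

Suppose first that $J(\infty)<\infty$. By (3),
$$E\max_f|S(f)-S(\pi f)|\le\sum_{k>k_0}2^{1-k}\sqrt{N(2^{-k})}.$$
This tends to zero as $k_0\to\infty$, and the theorem follows.

Now let $J(\infty)=\infty$. Fix $0<\eta\le1/2$, and define $q$ by $4^{-q}\le\eta^3a<4^{1-q}$. Put $\beta_l=2^{-l}\sqrt{H_{l+1}}$. We take $a\le1$ so small that $q>k_0$ and $\sum_{l\ge q}\beta_l\le\eta^2$. For $k\ge q$ let
$$\omega_k=\max\Big(\eta^22^{-(k-q)/2},\ \sup_{l\ge q}2^{-|k-l|/2}\beta_l\Big),\qquad b_k=4^{-k}/\omega_k .$$
Then
$$\beta_k\le\omega_k\le\omega_q=\eta^2,\qquad\sum_{k\ge q}\omega_k\le10\eta^2,\qquad 2\le\frac{b_k}{b_{k+1}}\le6,\qquad\frac{\eta a}4<b_q\le\eta a. \tag{12}$$

Define
$$Y=\sum_{k_0<k\le q}Y_k\big(a\vee2^{-k}H_k^{-1/2}\big)+\sum_{k\ge q}Y_{k+1}(b_k),$$
$$U_j(f)=\sum_{k\ge q}\Delta_{j,k+1}(f)1\{|\Delta_{j,k+1}(f)|>b_k\}.$$
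On the event $\{A(\mathcal G)\le a\}$ the truncations in the first sum have no effect. Hence, on this event,
$$|S(f)-S(\pi f)|\le Y+\sum_j|U_j(f)|. \tag{13}$$
Lemma 2 and (12) give
$$EY\le5\sum_{k>k_0}2^{-k}\sqrt{H_k}+a\sum_{k\le q}H_k+20\eta^2. \tag{14}$$
Since $H_k=o(4^k)$, the middle term tends to zero as $a\to0$ with $\eta$ fixed.

It remains to bound the sum in (13). Put $O_{jk}=\sum_{l>k}|\Delta_{jl}(f)|$. If $U_j(f)\ne0$, there is a least $k\ge q$ with $O_{jk}>b_k$. If this index is $q$, then
$$|U_j(f)|\le|V_j(f)-V_j(\pi_qf)|+\sum_{l\ge q}b_l\le(1+2\eta)a.$$
If it is $k>q$, no link of level at most $k$ contributes to $U_j(f)$, so $|U_j(f)|\le O_{j,k-1}\le b_{k-1}$. Therefore
$$\max_f\sum_j|U_j(f)|\le(1+2\eta)a\,\Gamma(q,b_q)+6\sum_{k>q}b_k\Gamma(k,b_k).$$

Apply Proposition 1(ii), with $\epsilon/2$ and $\omega=\eta^2$, to the first term. Apply Proposition 1(i) to the others, using $b_k\le\eta a2^{q-k}$ and $\log(1/\omega_k)\le2\log(1/\eta)+k-q$. For small $a$, outside an event of probability at most $\sum_kb_k\le a$, we obtain
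$$\max_f\sum_j|U_j(f)|\le(1+2\eta)\{(1+\epsilon/2)aR+4C_{\epsilon/2}\eta\}+C'\{\eta^2+\sqrt a+\eta\log(1/\eta)\,aR\}, \tag{15}$$
where $C'$ depends only on $N$.

Choose $\eta$ small, $k_0$ large, and finally $a_0$ small. We can arrange that $a_0\le\epsilon/2$, that the right side of (15) is at most $(1+\epsilon)aR+\epsilon/2$, and that the right side of (14) is at most $\epsilon^2/4$. Then (13) and Markov's inequality complete the proof. $\square$

## 4. An extremal array

We prove Theorem 3.

*The index set.* Put $e_k=\inf\{u>0:N(u)<2^{k+1}\}$ for $k\ge0$. These numbers lie in $(0,1]$ and decrease to zero. Since $N(e_k/2)\ge2^{k+1}$ and $u^2\log N(u)\to0$, we also have $e_k\sqrt k\to0$.

Let $T$ be the set of binary sequences with finitely many ones, and write $t|l$ for the first $l$ digits of $t$. For $s\ne t$ put $\rho(s,t)=e_k$, where $k$ is the length of their longest common prefix. This is an ultrametric. Its closed balls of radius $u$ are the cylinders of length $l(u)=\min\{k:e_k\le u\}$. We have $2^{l(u)}\le N(u)$ for all $u$, and $N(u)\le2^{l(u)+1}$ outside a countable set. In particular, $N(\cdot,T,\rho)\le N$.

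*The functions.* Put
$$m_r=\lfloor\log_2x_r\rfloor,\quad u_r=e_{m_{r-1}},\quad l_r(u)=l(u)\wedge m_r,\quad I_r=\int_0^{u_r}2^{l_r(u)/2}\,du .$$
The $m_r$ increase strictly, so $u_r\sqrt r\to0$. For $u<u_r$ we have $l_r(u)>m_{r-1}$. For $u\ge u_r$ we have $2^{l_r(u)}\le N(u)\wedge x_{r-1}$. Consequently,
$$I_r\ge J(x_r)/\sqrt2-J(x_{r-1}).$$
Lemma 1 gives $J(x_{r-1})/J(x_r)\to0$. So there is $r_0$ such that
$$I_r\ge\tfrac12\sqrt{x_{r-1}/r}\qquad(r>r_0). \tag{16}$$

Let $\mathbf W$ be the set of binary words whose length is $m_r$ for some $r>r_0$. For $t\in T$ and a word $w$ of length $m_r$, define
$$f_t(w)=\frac1{I_r}\int_0^{u_r}2^{l_r(u)/2}\,1\{t|l_r(u)=w|l_r(u)\}\,du. \tag{17}$$

We extend these functions to a second space, whose only purpose is to realize $\rho$, up to constants, as an $L_2$ distance. Let $\mathbf Y$ be the space of binary families $y(k,B)$, indexed by $k\ge1$ and closed $\rho$-balls $B$ of radius $2^{-k}$. Let $\mu$ be fair coin tossing on $\mathbf Y$. With $B_k(t)$ the ball of radius $2^{-k}$ containing $t$, put
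$$f_t(y)=\sum_{k\ge1}2^{-k}y(k,B_k(t)).$$
If $2^{-l}<\rho(s,t)\le2^{1-l}$, then $d_\mu^2(f_s,f_t)=\frac23\,4^{-l}$. Thus
$$\rho^2/6\le d_\mu^2\le\rho^2,\qquad\sup_{\mathbf Y}|f_s-f_t|\le2\rho(s,t).$$

Take $\mathcal F=\{f_t:t\in T\}$ on the disjoint union of $\mathbf W$ and $\mathbf Y$. For $w\in\mathbf W$ and real $z$, the set $\{t:f_t(w)>z\}$ is a cylinder or is empty. Two cylinders are nested or disjoint, so the subgraphs over $\mathbf W$ shatter no two points. Theorem 2.6.7 of [14] and the uniform bound on $\mathbf Y$ now give
$$\sup_Q N(u,\mathcal F,d_Q)\le Cu^{-C}N(u/4),\qquad 0<u<1. \tag{18}$$
Hence $\mathcal F$ has uniformly integrable entropy.

*The array.* Let $\zeta$ be a sequence of independent fair bits. Put $\xi_j=\zeta|m_{r_0+j}$, and let $\mathcal E_j$ be generated by the first $m_{r_0+j}$ bits.

Write $r=r_0+j$. Given $\mathcal E_{j-1}$, the integrand of (17) at $w=\xi_j$ has $L_2$ norm at most $2^{m_{r-1}/2}\le\sqrt{x_{r-1}}$. The integrands for $s$ and $t$ agree when $u\ge\rho(s,t)$. By Minkowski's inequality and (16),
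$$E_{j-1}[f_s(\xi_j)-f_t(\xi_j)]^2\le16r\rho^2(s,t),\qquad E_{j-1}f_t(\xi_j)^2\le4ru_r^2. \tag{19}$$

If $t|m_{r-1}\ne\zeta|m_{r-1}$, then $f_t(\xi_j)=0$. Otherwise, by symmetry, $E_{j-1}f_t(\xi_j)$ is a constant $c_r\in[0,1]$, and $c_r\to0$ by (19). Thus $f_t(\xi_j)-E_{j-1}f_t(\xi_j)$ always lies in $[-c_r,1-c_r]$. It equals $1-c_r$ when $t|m_r=\zeta|m_r$.

Let $R_n=R(p_n)$, which tends to infinity. For large $n$ take $j(n)=R_n-1-r_0$. Let $\mathcal F_n$ consist of the $f_t$ for which $t$ vanishes after digit $m_{R_n-1}$. These are nets of at most $x_{R_n-1}<p_n$ points.

We have $A_n(\mathcal F_n)\le a_n$. By (19), $\sigma_n^2\le96a_n^2R_n^2d_\mu^2$, which gives (1). Finally,
$$ES_n(f_t)^2\le a_n^2\sum_{r\ge1}2^{-m_{r-1}}\le2a_n^2,\qquad \max_{\mathcal F_n}S_n=a_n\sum_{r_0<r<R_n}(1-c_r)\to\theta .$$
This proves Theorem 3. $\square$

## 5. An empirical process for data of finite precision

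Let $\xi_{n1},\dots,\xi_{nn}$ be adapted observations in a space $\mathbf X$ with measurable singletons, and consider
$$S_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\{f(\xi_{nj})-E_{n,j-1}f(\xi_{nj})\}. \tag{20}$$
For bounded classes of VC type, the conclusion of [2] is correct for this process when the observations are recorded with $\exp(o(\sqrt n))$ binary digits.

**Theorem 4.** *Let $\mathcal F$ be a countable class of measurable $[0,1]$-valued functions with $\sup_QN(u,\mathcal F,d_Q)\le Au^{-D}$ for $0<u<1$. Suppose that (20) satisfies (1) with $d=d_\mu$ for a probability measure $\mu$, and that its finite dimensional distributions converge to those of a Gaussian process $Z$. Suppose also that there are nonrandom finite sets $\mathbf X_n$, with $|\mathbf X_n|\ge3$, such that*
$$P\{\xi_{nj}\in\mathbf X_n\text{ for all }j\le n\}\to1,\qquad\log\log|\mathbf X_n|=o(\sqrt n).$$
*Then $S_n\Rightarrow Z$ in $B(\mathcal F)$. The statement is false if $o(\sqrt n)$ is replaced by $O(\sqrt n)$.*

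*Proof.* Let $Q_n$ be the average of $\mu$ and the uniform distribution on $\mathbf X_n$. Choose a net $\mathcal F_n$ of $d_{Q_n}$-mesh $(n\sqrt{2|\mathbf X_n|})^{-1}$ with at most $p_n=A(n\sqrt{2|\mathbf X_n|})^D$ points. Then $d_\mu(f,\phi_nf)\le1/n$, and $|f-\phi_nf|\le1/n$ on $\mathbf X_n$. Theorem 2 with $a_n=2/\sqrt n$ and Corollary 1 give $S_n\circ\phi_n\Rightarrow Z$.

On the event that all observations lie in $\mathbf X_n$,
$$\sqrt n\sup_f|S_n(f)-S_n(\phi_nf)|\le2+\sum_jP_{n,j-1}\{\xi_{nj}\notin\mathbf X_n\}.$$
Stopping at the first exit from $\mathbf X_n$ shows that the last sum, restricted to this event, has expectation at most $1$. This proves the convergence.

For the last assertion, apply Theorem 3 with $N(u)=u^{-3}$ for $u<1$, $a_n=n^{-1/2}$ and $\log\log p_n\sim\sqrt n$. By (18) the class has polynomial uniform covering numbers. The observations used take at most $2p_n$ values. Extend each row to length $n$ by repeating its last observation, which adds zero summands. Then $Z=0$, while $\max_{\mathcal F_n}S_n\to1/\log3$. $\square$

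The constant $\log(D/(D-2))$ also appears for a familiar class with Lebesgue measure.

**Example 1.** Let $m\ge2$. For rational $z\in[0,1]^m$ consider the orthant
$$C_z=\{(x,y)\in\mathbb R^{2m}:x\le z\le y\}.$$
These sets form a VC class. If $\mu$ is uniform on $[-1,2]^{2m}$, then $\mu(C_z\triangle C_{z'})\asymp\|z-z'\|_\infty$, so the covering exponent for $d_\mu$ is $D=2m$.

Put $\kappa=m/(m-1)=D/(D-2)$ and $r_j=2^{-m\kappa^j}$. Then $r_j^{m-1}=r_{j-1}^m$ and $r_j\le r_{j-1}/2$. Let $K_0=[0,r_0]^m$, and let $K_j$ be an axis-parallel cube of side $r_j$ placed uniformly inside $K_{j-1}$. Let $\xi_j$ be its pair of lower and upper corners, so that $\xi_j\in C_z$ exactly when $z\in K_j$.

The lower corner has conditional density at most $(2/r_{j-1})^m$. Hence
$$P_{j-1}\{\xi_j\in C_z\triangle C_{z'}\}\le2^{m+1}m\|z-z'\|_\infty,\qquad P_{j-1}\{\xi_j\in C_z\}\le2^mr_j .$$
Thus (1) holds, and $S_n(C_z)\to0$ in probability for each $z$. Since $\sum_jr_j<\infty$, we have, uniformly in $z$,
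$$\sqrt n\,S_n(C_z)=\#\{1\le j\le n:z\in K_j\}+O(1).$$

The cubes are nested, and $K_j$ meets every regular grid in $[0,1]^m$ of spacing at most $r_j$. On a regular grid of $p$ points, therefore,
$$\max_z\sqrt n\,S_n(C_z)\ge\min\Big(n,\ \frac{\log\log p}{\log(D/(D-2))}\Big)-O(1).$$
Over the whole class, $\sup_zS_n(C_z)=\sqrt n+o(1)$.

Finally, alternate these observations with an independent i.i.d. sample from $\mu$. The added empirical process is bounded in probability, and the limiting variances become $\frac12\mu(C_z)(1-\mu(C_z))>0$. Every hypothesis of Theorem 2 of [2] then holds, but the supremum of $S_n$ tends to infinity in probability.
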